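# AheadForest: Constant-Time Deletion for Exact DBSCAN over Sliding Windows in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When density-based clusters are maintained over a sliding window, the difficult update is deletion, which may split a cluster. DenForest (Kim et al., SIGMOD 2022) deletes in $O(\log N)$ amortized time from a window of $N$ points, but it changes the definition of a core point to do so. This paper presents *AheadForest*, which keeps the DBSCAN definition and deletes the oldest point in $O(1)$ worst-case time, in any fixed dimension $d$ and for any density threshold $\tau$. Within that time it reports the number of clusters and whether any has split or dissipated.

For constant $\tau$, the space is linear and an insertion takes $O(k+\log N)$ amortized time, where $k$ is the number of neighbors of the new point. In the plane, for any $\tau$ and any fixed $\delta>0$, an insertion takes $O(\tau^{12/13+\delta}+\log N)$ expected amortized time with $O(N\tau^{2/13+\delta})$ space. This is sublinear in $\tau$, although one update can change the status of $\Omega(\tau)$ points. For $\rho$-approximate DBSCAN with fixed $\rho$, the expected amortized insertion time is $O(\tau^{1-1/d+\delta}+\log N)$, and the exponent $1-1/d$ is optimal under the OuMv$_d$ hypothesis.

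**Keywords:** Density-Based Clustering; Sliding Window; Dynamic Geometric Data Structures

## 1 INTRODUCTION

DBSCAN [10] calls a point a *core* if at least $\tau$ points lie within distance $\epsilon$ of it, and it forms clusters by chaining nearby cores. On a stream, usually only the latest points matter. A dispatch service, for instance, may watch the ride requests of the past quarter hour and reassign drivers when an area of high demand breaks in two. Such a break is caused by an old request leaving the window, and it cannot be recognized from the surroundings of that request alone.

Incremental DBSCAN [9] and DISC [17] detect a split by searching the cluster, which may visit the whole window. Kim et al. [16] avoid the search in DenForest. They count only the earlier neighbors of a point, so that the time at which it ceases to be a core is known on arrival. These times serve as the weights of a maximum spanning forest. Their main theorem bounds the amortized deletion time by $O(\log N)$ for constant $\tau$ and $d$. However, the clusters of these *nostalgic cores* can differ from those of DBSCAN.

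Other methods allow deletions in any order. For constant $\tau$, Gan and Tao [12] obtain polylogarithmic updates for exact DBSCAN in the plane, and for a "double approximation" in any fixed dimension. For $d\ge3$ they also show that $\rho$-approximate DBSCAN, which keeps the exact cores, needs $\Omega(N^{1/3})$ time per operation if unit-spherical emptiness checking is hard. The planar case with $\tau=1$ is unit disk graph connectivity. It has $O(\log^2N)$ updates [4], and a preliminary report [15] gives $O(\log N\log\log N)$. Table 1 compares these bounds with ours.

**Table 1: Update times, amortized unless marked worst-case (w.c.). A dagger marks expected time.**

| Method | Clusters | Setting | Deletion | Insertion |
|---|---|---|---|---|
| DenForest [16] | nostalgic | constant $\tau$ | $O(\log N)$ | $O(N^{1-1/d}+k\log N)$ |
| Gan–Tao [12] | exact | $d=2$, constant $\tau$ | polylog | polylog |
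| Gan–Tao [12] | double approx. | constant $\tau$ | polylog | polylog |
| Unit disks [15] | exact | $d=2$, $\tau=1$ | $O(\log N\log\log N)$ | $O(\log N\log\log N)$ |
| **AheadForest** | exact | any $\tau$ | $O(1)$ w.c. | $O(k+\tau^2+\log N)$ |
| **AheadForest** | exact | $d=2$, any $\tau$ | $O(1)$ w.c. | $O(\tau^{12/13+\delta}+\log N)^\dagger$ |
| **AheadForest** | $\rho$-approx. | any $\tau$ | $O(1)$ w.c. | $O(\tau^{1-1/d+\delta}+\log N)^\dagger$ |

AheadForest starts from the observation that an expiration time need not be final. It suffices that the time never decreases and that few such times change per insertion. Both properties hold for exact DBSCAN if the times are attached to grid cells and pairs of cells. We compute them by letting each pair of cells run its own small window ahead of the real one.

For fixed $d$, the paper makes the following contributions.

- Deletion takes $O(1)$ worst-case time for exact DBSCAN. For constant $\tau$, insertion takes $O(k+\log N)$ amortized time in linear space. Both update bounds of DenForest are thus improved, and nostalgic cores are no longer needed.
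- In the plane, the insertion time is independent of $k$ and sublinear in $\tau$. To our knowledge, no earlier dynamic algorithm for exact DBSCAN is sublinear in $\tau$. For constant $\tau$ the bound is $O(\log N)$, which is optimal for algebraic computation trees.
- The hardness of $\rho$-approximate DBSCAN under arbitrary deletions disappears over sliding windows. For fixed $\rho$, the remaining dependence on $\tau$ has exponent $1-1/d$, with a matching conditional lower bound.

Section 2 fixes the problem. Sections 3 and 4 reduce it to a local structure called a *tester*. Section 5 builds the testers and concludes with the main theorem, Theorem 3. Section 6 gives lower bounds, and Section 7 discusses related work.

## 2 BACKGROUND

### 2.1 Density-Based Clustering

Two points of $\mathbb R^d$ are *close* if their Euclidean distance is at most $\epsilon$. In a finite multiset $S$, a point is a *core* if it is close to at least $\tau$ points of $S$, itself included.

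In exact DBSCAN, two points are *adjacent* if they are close. A *cluster* is a connected component of the adjacency graph on the cores, together with the non-cores adjacent to one of its cores. A non-core may belong to several clusters, and it is *noise* if it belongs to none.

In $\rho$-approximate DBSCAN [11], where $0<\rho\le1$, the cores are the same. Close points must be adjacent, points farther apart than $(1+\rho)\epsilon$ must not be, and all other pairs may go either way.

### 2.2 Clustering over Sliding Windows

**Definition 1 (Window).** *Points are numbered in order of arrival. After $t$ insertions and $D$ deletions, the window is $W=\{D+1,\dots,t\}$. It starts empty and never holds more than $N$ points.*

There are three operations.

- `Insert` appends a point and returns the number of clusters.
- `Delete` removes the oldest point. It returns the number of clusters and tells whether a cluster has split or dissipated.
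- `Query(p)`, for $p\in W$, tells whether $p$ is a core and returns identifiers of the clusters containing it. Identifiers are consistent between updates.

Any interleaving is allowed, so count-based and time-based windows are both covered. We write $k$ for the number of window points close to an inserted point, itself included.

We use the real RAM customary in semialgebraic range searching, with a floor operation to locate grid cells. The parameters $d\ge2$ and $\rho$ are constants. For a structure with size parameter $m$, the notation $O^*(g)$ means $O(g\,m^{\delta})$ for an arbitrarily small constant $\delta>0$.

## 3 *AHEADFOREST*

### 3.1 Cell Graph

Following [7, 11], divide space into half-open cubes, called *cells*. Their side is $\epsilon/(2d)$ in the exact case and $\rho\epsilon/(2d)$ in the approximate case. Points in the same cell are close.

Two cells are *neighbors* if some position in one is close to some position in the other. Each cell has $O(1)$ neighbors, including itself. In the approximate case we declare two points adjacent when their cells are neighbors. This is legal because a cell has diameter at most $\rho\epsilon/2$.

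**Definition 2 (Item and cell graph).** *An item is an unordered pair $\phi=\{A,B\}$ of neighboring cells. It is present in $S$ if $S$ has adjacent cores $p\in A$ and $q\in B$, where $p=q$ is allowed. The cell graph $G(S)$ has the present items with $A=B$ as nodes and the other present items as edges.*

The cores of one cell are mutually adjacent, so the components of $G(S)$ correspond to the clusters of $S$.

The *support* of $\{A,B\}$ is the union of all neighbors of $A$ and of $B$. Each point lies in $O(1)$ supports. Presence is *local*: it depends only on the points in the support. It is also *monotone*: adding points cannot make an item absent.

### 3.2 Expiration and Look-Ahead

**Definition 3 (Expiration).** *For an item $\phi$ present in $W$, its expiration $T(\phi)$ is the largest $j\in W$ such that $\phi$ is present in $\{j,\dots,t\}$.*

If nothing more is inserted, $\phi$ vanishes exactly when point $T(\phi)$ is deleted. By locality, that point lies in the support of $\phi$. By monotonicity, insertions never decrease $T(\phi)$. An edge expires no later than its endpoints.

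**Definition 4 (Tester).** *A tester for $\phi=\{A,B\}$ holds a queue $S$ of points from the support of $\phi$. It can push a new point, pop the oldest, and test whether $\phi$ is present in $S$. For a point $p\in S$ in $A$ or $B$, it can tell whether $p$ is a core of $S$. If not, it can tell whether $p$ is adjacent to a core in the opposite cell, which is the same cell when $A=B$.*

Every item whose support meets the window has two testers. The *window tester* holds all window points in the support. The *look-ahead tester* holds the longest suffix of these points in which $\phi$ is absent.

**Lemma 1.** *When a point arrives in the support of $\phi$, push it into the look-ahead tester and pop while $\phi$ is present. This restores the longest absent suffix. If anything is popped, the last popped point is the new $T(\phi)$. Otherwise the presence and expiration of $\phi$ in $W$ are unchanged.*

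*Proof.* A suffix that starts before the old queue had $\phi$ present, and by monotonicity it still has. The loop examines the remaining suffixes from longest to shortest and stops at the first absent one. The support point immediately before that suffix, if $W$ has one, is $T(\phi)$ by definition. □

**Example 1.** *Let $\tau=3$, and let points $1,2,3,4$ arrive in one cell. After point 3, the node of this cell has expiration 1 and its look-ahead queue is $\{2,3\}$. Point 4 raises the expiration to 2 and leaves the queue $\{3,4\}$. Deleting point 1 then leaves the cell graph unchanged, and deleting point 2 dissipates the cluster.*

### 3.3 The Forest

AheadForest keeps a maximum spanning forest $F$ of $G(W)$ with edge weights $T$. The number of clusters is the number of nodes of $F$ minus its number of edges. Each point $j$ has a list $Z_j$ of the nodes and edges of $F$ whose expiration is $j$.

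The next theorem carries the spanning-tree argument of DenForest over to the cell graph.

**Theorem 1.** *Let the oldest point $j$ be deleted. Let $H$ be the graph formed by $Z_j$ and the endpoints of its edges.*

1. *$|Z_j|=O(1)$.*
2. *$F-Z_j$ is a maximum spanning forest of the new cell graph.*
3. *Some cluster splits if and only if a component of $H$ has at least two nodes outside $Z_j$. Some cluster dissipates if and only if a component of $H$ has no node outside $Z_j$.*

*Proof.* (1) Point $j$ lies in the support of every member of $Z_j$.

(2) The vanishing items are those with the smallest possible expiration, $j$. All other expirations are unchanged. An edge outside $F$ is a lightest edge on the cycle that it closes in $F$. If it survives, the whole cycle survives. So $F-Z_j$ is spanning and still satisfies the cycle condition for maximality.

(3) Two surviving nodes in one component of $H$ are joined in $F$ by edges of $Z_j$, so they become disconnected. Conversely, suppose two surviving nodes of one tree become disconnected. On the path between them, take a maximal nonempty subpath of edges in $Z_j$. Each end of this subpath is one of the two nodes or is incident to a surviving edge, so both ends survive.

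Finally, all forest edges at a vanishing node belong to $Z_j$. Hence the components of $H$ without a surviving node are exactly the trees of $F$ that vanish entirely. □

## 4 OPERATIONS OF *AHEADFOREST*

The items are kept in a balanced search tree. The forest is kept in a link-cut tree [20], which supports linking, cutting, finding a root and finding the lightest edge on a path in $O(\log N)$ amortized time.

### 4.1 Insertion

**STEP 1 (Cleanup).** Process the points deleted since the last cleanup, oldest first. Pop each such point $j$ from every tester that still holds it, and remove $Z_j$ from the link-cut tree. Discard the items whose window tester is empty. A look-ahead queue that is popped here stays absent, so it remains the longest absent suffix.

**STEP 2 (Look-ahead).** Visit each item whose support contains the new point, creating it with empty testers if necessary. Push the point into its window tester, and update its look-ahead tester and expiration by Lemma 1.

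**STEP 3 (Updating the forest).** Add the new nodes. Then take the edges that appeared or gained weight, one at a time.

- If the edge is in $F$, change its weight.
- If it joins two trees, link them.
- Otherwise, exchange it with the lightest edge on the tree path between its ends, provided that edge is lighter.

These are the usual rules for keeping a spanning forest maximum when a weight rises. Update the lists $Z_j$ and the cluster count accordingly.

### 4.2 Deletion

`Delete` increments $D$ and reads $Z_D$. It subtracts the number of nodes in this list from the cluster count and adds the number of edges. It then applies Theorem 1(3) to the constant-size graph $H$. The testers and the link-cut tree are left for the next cleanup. By Theorem 1(2), the remaining lists stay correct through any run of deletions.

### 4.3 Cluster Membership

`Query(p)` first performs the cleanup. If the window tester of $p$'s cell says that $p$ is a core, the query returns the root of that cell's tree. Otherwise it uses the window testers to find the neighboring cells that hold a core adjacent to $p$, and returns the roots of their trees.

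### 4.4 Time Complexity

**Theorem 2.** *Suppose tester operations take amortized time $U$. Then `Delete` takes $O(1)$ worst-case time, and `Insert` and `Query` take $O(U+\log N)$ amortized time. The testers hold $O(N)$ points in total, and all other data takes $O(N)$ space.*

*Proof.* The deletion bound follows from Theorem 1. A point is pushed into $O(1)$ testers and popped at most once from each. Lemma 1 uses one test per push or pop.

An insertion or query also makes $O(1)$ search-tree and link-cut operations, and so does the cleanup of one point. We charge all pops and all cleanup work for a point to its insertion. Cleanup precedes every insertion, so at most $N$ points are stored at any time. □

## 5 TESTERS

Fix an item $\{A,B\}$ and its queue $S$. A cell is *full* if it holds at least $\tau$ points of $S$, and *thin* otherwise. Every point of a full cell is a core. For a point $p$ in $A$ or $B$, let $c(p)$ count the points of $S$ close to $p$, and let $c'(p)$ count those among them in the opposite cell.

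In exact DBSCAN, a node is present if its cell is full or holds a point with $c(p)\ge\tau$. For an edge there are three cases.

- **Full–full.** The edge is present if and only if some $p\in A$ and $q\in B$ are close.
- **Thin–full.** It is present if and only if some $p$ in the thin cell has $c(p)\ge\tau$ and $c'(p)\ge1$.
- **Thin–thin.** It is present if and only if some close $p\in A$ and $q\in B$ have $c(p),c(q)\ge\tau$.

### 5.1 Exact Clusters in Any Dimension

**Lemma 2.** *There are exact testers of linear size whose total time for $n$ insertions and $n'$ queries is $O\bigl(\sum_p k_p+(n+n')\tau^2\bigr)$. Here $k_p$ is the value of $k$ at the insertion of $p$.*

*Proof.* On every push and pop, scan $S$ to maintain all values $c$ and $c'$ and the number of close pairs in $A\times B$. Each of the cases above can then be decided in $O(\tau^2)$ time. To decide whether $p$ is adjacent to a core of the opposite cell, read $c'(p)$ if that cell is full, and scan the cell otherwise.

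It remains to bound the scans of $S$. Their cost is proportional to $n$ plus the number of pairs of points that lie in a common support and are in the window together.

Divide the stream into *generations*. A new generation begins with the first insertion after the first point of the current generation has been deleted. When a point arrives, all earlier points of its generation are still in the window. Points whose generations differ by two or more are never in the window together.

Let $n_{C,g}$ be the number of points of generation $g$ in cell $C$. Each $(C,g)$ forms pairs with only $O(1)$ choices of $(C',g')$. By $2xy\le x^2+y^2$, the number of pairs is $O(\sum n_{C,g}^2)$. Points of one cell are close, so $\sum_p k_p\ge\sum n_{C,g}^2/2$. □

### 5.2 Exposed Points and Approximate Clusters

To remove the dependence on $k$, we keep counts for only a few points. A point of $S$ in $A$ or $B$ is *exposed* from the first moment at which its cell is thin until it is popped. In particular, all points of a thin cell are exposed.

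**Lemma 3.** *A cell has fewer than $\tau$ exposed points at any moment. While any fixed point $q$ stays in $S$, at most $2\tau$ points of a given cell become exposed.*

*Proof.* All currently exposed points of a cell were in it at the last moment when it was thin. This proves the first claim.

Now consider the points of the cell that become exposed during the stay of $q$. Those no younger than $q$ are all in $S$ at the first moment of the stay when the cell is thin. Those younger than $q$ leave after $q$, so they are all in $S$ at the last such moment. Each of the two sets has fewer than $\tau$ points. □

We use the following known results on partition trees. A *range* is a set defined by a bounded number of polynomial inequalities of bounded degree.

**Fact 1.** *(i) [18] A set of $m$ points in $\mathbb R^d$ can be stored in the leaves of a tree of size $O(m)$, constant fan-out and depth $O(\log m)$, built in $O^*(m)$ expected time. Given a range, a top-down search stops at nodes whose points are certified to lie all inside or all outside it. The search visits $O^*(m^{1-1/d})$ nodes, in constant time each.*

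*(ii) [1] In the plane, with repeated points allowed and for any $1\le r\le m$, there is such a tree whose leaves are $O^*(r)$ groups of at most $m/r$ points. A search visits $O^*(\sqrt r)$ nodes of this tree. A group that the search cannot certify is said to be crossed.*

Part (ii) is the partition theorem of [1] with a large constant parameter, applied recursively until the groups are small enough.

A *counter tree* stores at most $m$ points, each with a counter. It can insert or delete a point, add a number to the counters in a ball, count the points in a ball, read a counter, and report the largest counter.

Fact 1(i) gives $O^*(m^{1-1/d})$ expected amortized time per operation in linear space. Each node stores an additive offset, the largest counter below it and the number of live points below it. These values are repaired along each search. Insertions use the logarithmic method [6]. Deleted points are marked, and the structure is rebuilt when half are marked.

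Coincident points always have equal counts. From now on we store them once, with a multiplicity.

**Lemma 4.** *The values $c$ and $c'$ of the exposed points can be kept in counter trees in $O^*(\tau^{1-1/d})$ expected amortized time per push or pop, using $O(|S|)$ space. This gives a tester for $\rho$-approximate DBSCAN with the same bounds.*

*Proof.* By Lemma 3, these trees hold $O(\tau)$ points. A push or pop adds $\pm1$ in a ball in $O(1)$ of them. Each point is exposed at most once, and at that moment we must compute its counts.

For this purpose, cut the queue of each support cell into buckets of $\tau$ consecutive arrivals, and keep a counter tree for each bucket. There are $O(|S|/\tau+1)$ buckets, so one exposure costs $O^*((|S|/\tau+1)\tau^{1-1/d})$.

Charge $O^*(\tau^{1-1/d})$ to the newly exposed point and $O^*(\tau^{-1/d})$ to each point of $S$. By Lemma 3, a point receives the second charge at most $4\tau$ times. This proves the time bound.

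A cell contains a core if and only if it is full or its largest value of $c$ is at least $\tau$. In the approximate case, an item is present exactly when each of its cells contains a core. A point is adjacent to a core of the opposite cell exactly when that cell contains one. □

### 5.3 Exact Clusters in the Plane

Let $d=2$, so that cells have side $\epsilon/4$. Lemma 4 handles the nodes. Consider an edge $\{A,B\}$.

The two cells cannot be offset by four or more cells along both axes, since $3\sqrt2/4>1$. After exchanging or reflecting axes, we may therefore assume that $A$ lies above $B$ and that horizontal distances between their points are less than $\epsilon$. For $q=(x_q,y_q)\in B$, define
$$f_q(x)=y_q+\sqrt{\epsilon^2-(x-x_q)^2}$$
on the horizontal range of $A$. Then
$$p\in A\text{ is close to }q\iff y_p\le f_q(x_p).\tag{1}$$
By concavity,
$$x_q\ge x_\ell\ \Longrightarrow\ f_q-f_\ell\text{ is nondecreasing.}\tag{2}$$
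The difference is strictly increasing if $x_q>x_\ell$ and constant if $x_q=x_\ell$. So two curves cross at most once, and the arcs of an upper envelope appear in the order of their centers. A vertical reflection exchanges the roles of $A$ and $B$.

#### 5.3.1 Two Full Cells

**Lemma 5.** *Whether $S$ has a close pair in $A\times B$ can be maintained in $O(\log N)$ amortized time and linear space.*

*Proof.* First we build a queue of points of $B$ that tells whether a given $p\in A$ is close to one of them. By (1), it suffices to evaluate an upper envelope, whose arcs we keep in a balanced tree. To insert a curve, locate its position by its center, remove the covered arcs on both sides, and trim the next two. By (2) this is correct, and it takes $O(\log N)$ amortized time.

Represent the queue by two stacks, each with an envelope. Pushes go to the back stack. When a pop finds the front stack empty, move the back stack to it, inserting from youngest to oldest and logging the changes. A pop then undoes the last insertion. Each point is inserted at most twice and undone at most once.

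Keep such a queue for each of the two cells, and a number $\mu$, initially zero. When $p$ is pushed into $S$ in one of the cells, append it to that cell's queue. Pop the opposite queue while it contains a point close to $p$. If anything is popped, the last popped point is the youngest one in that queue close to $p$. Raise $\mu$ to its number if that is larger. Points leaving $S$ also leave these queues.

Only points numbered at most $\mu$ are discarded early, and they could not raise $\mu$ later. Thus $\mu$ is the largest number of the older member of a close pair seen in $S$. A close pair currently exists if and only if point $\mu$ is still in $S$. □

#### 5.3.2 A Thin Cell and a Full Cell

A *record* $(u,v,\alpha,\beta)$ consists of two planar points and two counters.

**Lemma 6.** *A collection of $n$ records can be built in $O^*(n)$ expected time and $O(n)$ space to support each of the following in $O^*(n^{4/5})$ expected amortized time:*

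- *insert a record;*
- *add a number to $\alpha$ in all records with $u$ in a given disk, or to $\beta$ in all records with $v$ in a given disk;*
- *decide whether some record has $\alpha\ge0$ and $\beta\ge0$.*

*Proof.* Apply Fact 1(ii) with $r=n^{2/5}$ twice, grouping the records once by $u$ and once by $v$. Each group has an offset, and a counter equals its stored value plus the offset of its group.

For each pair of a $u$-group and a $v$-group that share records, list those records in order of stored $\alpha$, with suffix maxima of stored $\beta$. One binary search decides the question for one list. Hence a test takes $O^*(r^2)$ time.

An update changes the offsets of the groups inside the disk. In each of the $O^*(\sqrt r)$ crossed groups, it changes the stored values individually and rebuilds that group's lists. Those lists hold at most $n/r$ records. The update therefore takes $O^*(r+n/\sqrt r)$ time.

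Both bounds are $O^*(n^{4/5})$. The logarithmic method provides insertions. □

To delete all records with a given first or second point, add $-\infty$ in the disk of radius zero at that point.

For the thin–full case, each of the two cells keeps the records $(p,\,p,\,c(p)-\tau,\,c'(p)-1)$ of its exposed points. The collection is rebuilt whenever half of its records are deleted. The cost is $O^*(\tau^{4/5})$ per operation.

#### 5.3.3 Two Thin Cells

This is the main case. Call a point *active* if its counter is at least $\tau$. One update can activate or deactivate a constant fraction of the points, so we cannot afford to list the active ones.

Instead, we store a few close pairs explicitly. Every other close pair will be separated by one of a few fixed curves, and we search along those curves with the following structure.

**Lemma 7.** *Let $Q\subset B$ be a fixed set of at most $m$ points with counters, and let $1\le h\le m$. After $O^*(m)$ expected preprocessing time, one can add a number to the counters in a disk in $O^*(m/\sqrt h)$ time. One can also answer the following query in $O^*(\sqrt h)$ time:*

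> $\mathrm{Above}(x,y,J)$: *is there an active $q\in Q$ with $x_q$ in the interval $J$ and $f_q(x)\ge y$?*

*Proof.* Use Fact 1(ii) with groups of at most $m/h$ points. Store offsets and largest counters at the nodes, as in a counter tree. For each group, build a two-level range tree on $x_q$ and the stored counter. Each canonical subset of this range tree stores its upper envelope.

The geometric conditions of the query define a range for $q$. At a node inside this range, compare the largest counter with $\tau$. At a crossed group, subtract the offsets on its root path from $\tau$. The active points with $x_q\in J$ then form $O(\log^2m)$ canonical subsets, and we evaluate their envelopes at $x$. The search visits $O^*(\sqrt h)$ nodes in all.

An update changes offsets at nodes inside the disk and rebuilds $O^*(\sqrt h)$ crossed groups, in $O^*(m/h)$ time each. □

By reflection, the same structure on a set $P\subset A$ tells whether a given point of $B$ is close to an active $p\in P$ with $x_p\in J$.

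**Lemma 8.** *Let $P\subset A$ and $Q\subset B$ be sets with counters and with $m$ points in total. In $O^*(m^{15/13})$ space and $O^*(m^{12/13})$ expected amortized time, one can do each of the following:*

- *insert or delete a point;*
- *add $\pm1$ to the counters in a disk;*
- *decide whether a given point of one cell is close to an active point of the other;*
- *decide whether some active $p\in P$ is close to some active $q\in Q$.*

*Proof.* Sets of bounded size are handled directly. Otherwise we work in phases. Let $m$ be the size at the start of a phase, and put $h=\lceil m^{2/13}\rceil$. The phase lasts $\lceil m/h\rceil$ updates, during which the size changes by at most a constant factor. Points present at its start are *old*, and the others are *new*. All counters are also kept in a counter tree, from which they are read at the start of a phase.

*Preprocessing.* For each old $p\in P$, consider the old points $q\in Q$ close to $p$. Let $L_p$ consist of the $h$ of them with the smallest values $f_q(x_p)$, with ties broken arbitrarily. If there are fewer than $h$, take them all.

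To compute these lists, split $Q$ into $O(\sqrt m)$ parts of $O(\sqrt m)$ curves. Sweep each part from left to right, maintaining the vertical order of its curves through their $O(m)$ crossings. At each $x_p$, find $y_p$ in this order by binary search. Merge the next $h$ curves into $L_p$, keeping the lowest $h$. The total time is $O^*(m^{3/2}h)$, and the space is $O(mh)$.

Next choose a set $R\subseteq Q$ that meets every list $L_p$ of size $h$. Some point always lies in at least an $h/m$ fraction of the lists not yet met. The greedy choice therefore gives $|R|=O((m/h)\log m)$ in $O^*(mh)$ time. The set $R$ stays fixed during the phase, whether its members are active, inactive or deleted.

Build the structure of Lemma 6 on the at most $mh$ pairs $(p,q)$ with $q\in L_p$. The two counters of a record are those of $p$ and $q$, each minus $\tau$. Also build the structure of Lemma 7 on the old points of each cell.

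*Updates.* Apply each disk update to these structures, and apply it to the new points one by one. Delete an old point by adding $-\infty$ at its position.

*Testing pairs of old points.* First test the records of Lemma 6. Then, for each $\ell\in R$, consider the two predicates
$$\mathrm{Above}\bigl(x,f_\ell(x),[x_\ell,\infty)\bigr)\qquad\text{and}\qquad\mathrm{Above}\bigl(x,f_\ell(x),(-\infty,x_\ell]\bigr)$$
on the sorted abscissas $x$ of the old points of $P$. By (2), the first holds on a suffix and the second on a prefix. Find both by binary search. Then ask whether some active old $p$ with its abscissa in this prefix or suffix is close to $\ell$.

A positive answer gives active points $p$ and $q$ with
$$y_p\le f_\ell(x_p)\le f_q(x_p).\tag{3}$$
By (1), $p$ and $q$ are close.

Conversely, let $p$ and $q$ be active, old and close. If $q\in L_p$, the test of the records succeeds. Otherwise $|L_p|=h$, so some $\ell\in R$ lies in $L_p$. By the choice of $L_p$, this $\ell$ satisfies (3). Hence $x_p$ belongs to the prefix or the suffix of $\ell$, and the test for $\ell$ succeeds.

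*Testing pairs with a new point.* For each active new point, ask Lemma 7 whether it is close to an active old point of the other cell. Then build the envelope of the active new points of $Q$, and compare the active new points of $P$ with it.

A single given point is tested by one query to Lemma 7 and a scan of the new points.

*Cost.* The records cost $O^*((mh)^{4/5})$ per operation. An update in Lemma 7 costs $O^*(m/\sqrt h)$. A test makes $O^*(m/h)$ queries to Lemma 7, which also cost $O^*(m/\sqrt h)$ together. The remaining work on new points is $O^*(m/h)$. Preprocessing contributes $O^*(m^{1/2}h^2)$ per update of the preceding phase. The total is
$$O^*\bigl((mh)^{4/5}+m/\sqrt h+m^{1/2}h^2\bigr)=O^*\bigl(m^{12/13}\bigr),$$
and the space is $O^*(mh)=O^*(m^{15/13})$. □

### 5.4 The Resulting Bounds

**Theorem 3 (Main theorem).** *Fix $d\ge2$, $\delta>0$ and $0<\rho\le1$. For every $\tau$, AheadForest performs `Delete` in $O(1)$ worst-case time, with the following amortized insertion time and space.*

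| | Clustering | `Insert` | Space |
|---|---|---|---|
| (a) | exact, in $\mathbb R^d$ | $O(k+\tau^2+\log N)$ | $O(N)$ |
| (b) | exact, in $\mathbb R^2$ | $O(\tau^{12/13+\delta}+\log N)$ | $O(N\tau^{2/13+\delta})$ |
| (c) | $\rho$-approximate, in $\mathbb R^d$ | $O(\tau^{1-1/d+\delta}+\log N)$ | $O(N)$ |

*`Query` has the same amortized bound as `Insert`, without the term $k$. The insertion and query times in (b) and (c) are expected, and the answers are always correct. For constant $\tau$, all three structures are deterministic.*

*Proof.* Parts (a) and (c) follow from Theorem 2 with Lemmas 2 and 4, respectively.

For (b), maintain the counts of the exposed points by Lemma 4, and run the three structures of Section 5.3 at all times. In Lemma 8, the sets $P$ and $Q$ are the exposed points, with counters $c$. Thus $m<2\tau$ by Lemma 3. Each pushed point causes $O(1)$ operations on these structures over its lifetime.

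A test consults the structure for the current case. Adjacency of a non-core $p$ to a core of the opposite cell is read from $c'(p)$ if that cell is full, and from Lemma 8 otherwise. A tester holding $s$ points uses $O(s\tau^{2/13+\delta})$ space. Theorem 2 now gives (b).

Randomness is used only to build partition trees. For constant $\tau$ these have bounded size and can be replaced by lists. □

## 6 LOWER BOUNDS

The bounds in this section hold for both exact and $\rho$-approximate DBSCAN, even if only the number of clusters is reported.

### 6.1 Dependence on the Window Size

**Lemma 9.** *For constant $\tau$, an algebraic computation tree needs $\Omega(\log N)$ amortized time per insertion, even when all coordinates lie in $[0,3N\epsilon]$.*

*Proof.* Put $n=\lfloor N/\tau\rfloor$, and insert $\tau$ copies of each of $n$ points on a coordinate axis. There are $n$ clusters if consecutive points are $3\epsilon$ apart, and fewer if two points coincide. The inputs that give $n$ clusters therefore form at least $n!$ connected components, one for each order of the points. Ben-Or's theorem [5] gives depth $\Omega(n\log n)$. □

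On such inputs, binary search replaces our floor operations in $O(\log N)$ time. Parts (b) and (c) of Theorem 3 are thus optimal in this model for constant $\tau$.

### 6.2 Dependence on the Density Threshold

In the OuMv$_d$ problem, a set $M\subseteq[n]^d$ is given and $n$ queries arrive online. Each query asks whether $M$ meets a product $U_1\times\dots\times U_d$. The OuMv$_d$ hypothesis [14] says that no randomized algorithm solves this in total time $O(n^{d+1-\eta})$ for any $\eta>0$. For $d=2$ it follows from the OMv conjecture [13].

**Theorem 4.** *Fix $d\ge2$ and $0<\eta<1-1/d$. Under the OuMv$_d$ hypothesis, no algorithm maintains the number of clusters over a sliding window in $\mathbb R^d$, for all $\tau$, in amortized time $O(\tau^{1-1/d-\eta}\operatorname{polylog}N)$ per update.*

*Proof.* We first answer $L=n^{d-1}$ queries on a set $M\subseteq[n]^d$. Let $\epsilon=2d(n+1)^2$. For an axis $i$ and $0\le j\le n$, the *gadget* $(i,j)$ consists of the two points
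$$(j-\tfrac12+\epsilon)\,e_i\qquad\text{and}\qquad(j+\tfrac12-\epsilon)\,e_i.$$

The squared distance from $z\in[n]^d$ to the first point is $\epsilon^2-2\epsilon(z_i-j+\frac12)$ plus a term in $[0,d(n+1)^2]$. So $z$ is close to it exactly when $z_i\ge j$. Likewise, $z$ is close to the second point exactly when $z_i\le j$. The gadget therefore adds 2 to the count of $z$ if $z_i=j$, and 1 otherwise.

All points of $[n]^d$ are mutually close. Gadget points on different half-axes are at distance at least $\sqrt2(\epsilon-n-1)>\epsilon$.

A *layer* contains, for every $i\in[d]$ and $j\in[n]$, an *on* gadget $(i,j)$ and an *off* gadget $(i,0)$. Insert $L$ layers and then the points of $M$. Answer each query as follows.

1. For every $i$ and $j$, insert the on gadget if $j\in U_i$, and the off gadget otherwise.
2. Read the number of clusters.
3. Insert the rest of this layer, and delete the oldest layer.

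During $L$ queries, only the initial layers are deleted. In step 2, a point $z\in M$ is close to exactly
$$|M|+(2L+1)dn+dL+|\{i:z_i\in U_i\}|$$
points. A gadget point is close to at most $|M|+(2L+1)n$ points. Set $\tau=|M|+(2L+1)dn+dL+d$. Then a cluster exists if and only if $M$ meets the query product.

There are $O(n^d)$ updates, and both $\tau$ and $N$ are $\Theta(n^d)$. The supposed algorithm would answer the $L$ queries in total time $O(n^{2d-1-d\eta}\operatorname{polylog}n)$.

Now take an OuMv$_d$ instance of side $L$, rounding up if necessary. Cut it into $(L/n)^d$ blocks of side $n$, and answer its $L$ queries on every block. The total time is $O(L^{d+1}n^{-d\eta}\operatorname{polylog}n)$, contrary to the hypothesis. □

## 7 RELATED WORKS

The closest work is DenForest [16], from which we take the maximum spanning forest weighted by expiration times. Extra-N [21] also exploits the predictability of future windows. For graphs whose edges arrive explicitly, Anderson, Blelloch and Tangwongsan [3] use such forests, with lazy expiry, for sliding-window connectivity. In exact DBSCAN, the lifetimes of the edges are not given and depend on later arrivals.

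Advancing a first-in-first-out structure to find the minimal windows with a monotone property is a technique used by Chan and Pratt [8] for time-windowed queries. Lemma 1 applies it online, separately to each item.

The grid, the cell graph and the observation that dense cells contain only cores come from static DBSCAN algorithms [7, 11] and from their dynamic versions [12]. Envelopes of circular arcs between neighboring cells are used for unit disk graphs in [4, 15]. Unlike AheadForest, the structures of [4, 12, 15] support arbitrary deletions. Shin, Shomorony and Macgregor [19] give polylogarithmic updates for a hashing-based variant of DBSCAN, whose clusters are not the exact ones.

The set $R$ in Lemma 8 is inspired by the hitting sets for nearest-neighbor lists used in shortest-path algorithms [2]. Theorem 4 follows the slab-selection pattern of OMv reductions [13, 14], adapted to a fixed deletion order.

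## 8 CONCLUSION

AheadForest shows that fast deletion over a sliding window does not require changing DBSCAN. In every fixed dimension, the oldest point can be deleted and any split detected in constant worst-case time. For constant $\tau$, the amortized insertion bound also improves on that of DenForest. In the plane, exact clusters can be maintained in expected amortized time sublinear in $\tau$, apart from an additive $O(\log N)$.

The insertion bounds are amortized, the hidden constants grow exponentially with $d$, and the method has not been evaluated experimentally. For $\rho$-approximate DBSCAN, the exponent of $\tau$ is settled under the OuMv$_d$ hypothesis. For exact DBSCAN in the plane, it remains open between the conditional lower bound $1/2$ and the upper bound $12/13$.
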